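# On the integrality gap of multilevel facility location models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study uncapacitated facility location with $k$ levels and arbitrary nonnegative costs. For every fixed $k$ we characterize the classes of graphs on which the relaxation with cut inequalities has a bounded integrality gap, over all costs and all sets of customers. This happens exactly when the one level problems contained in the graphs as minors have a bounded gap. In terms of a combinatorial parameter $\sigma$ of these minors, the gap lies between $\Omega(\log\sigma)$ and $O(\sigma^k)$, and both bounds are attained. The upper bound comes with a polynomial algorithm, whose ratio is optimal up to a factor depending on $k$ unless P = NP. For fixed $k$ we also characterize the classes on which the gap is bounded without cut inequalities.

**Keywords.** Multilevel facility location, integrality gap, cut inequalities, directed Steiner tree.

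**Mathematics Subject Classification.** 05C83, 68W25, 90C27.

## 1. Introduction

In multilevel facility location, customers are assigned to facilities of level one, and every facility in use is in turn assigned to a facility of the next level, up to level $k$. Each facility and each assignment has a fixed cost. For $k=2$, Baïou and Barahona [2] found the graphs on which the natural relaxation is integral: once the fixed variables are removed, no cycle may have an odd number of sources. They also strengthened this relaxation with cut inequalities. Here we ask on which graphs these two relaxations are within a constant factor of the optimum. We answer this for every fixed number of levels.

A *$k$-level graph* is a directed graph $G=(V,A)$, without parallel arcs, whose nodes are partitioned into nonempty levels $V_0,\dots,V_k$. Every arc goes from a level to the next one, and every node outside $V_k$ has an outgoing arc. An instance consists of a set $T\subseteq V_0$ of customers and costs $c\ge0$ on nodes and arcs, with $c=0$ on $V_0$. A *solution* is an integral vector satisfying the constraints below.

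$$\min\ \sum_{a\in A}c(a)x(a)+\sum_{v\in V}c(v)y(v)$$

$$y(u)=1\quad\forall u\in T,\qquad y(u)=0\quad\forall u\in V_0\setminus T,\tag{1.1}$$

$$x(\delta^+(u))=y(u)\quad\forall u\in V\setminus V_k,\tag{1.2}$$

$$0\le x(u,v)\le y(v)\quad\forall (u,v)\in A,\tag{1.3}$$

$$0\le y(v)\le1\quad\forall v\in V.\tag{1.4}$$

Here $\delta^+(S)$ is the set of arcs leaving $S$. Let $P$ be the polytope defined by (1.1)–(1.4), and let $Q$ be obtained by adding the *cut inequalities*

$$x(\delta^+(S))+y(S\cap V_k)\ge1\quad\forall S\subseteq V,\ S\cap T\ne\emptyset.\tag{1.5}$$

We denote by $\operatorname{gap}_P(G)$ and $\operatorname{gap}_Q(G)$ the suprema, over all $T$ and $c$, of the ratio between the integer optimum and the minimum over $P$ and $Q$ respectively, with $0/0=1$. For one level $P=Q$, and we omit the subscript.

A set $U\subseteq V_i$ is *linked* if there are $|U|$ node-disjoint directed paths from $V_0$ to $U$. A *one level minor* of $G$ is given by two levels $i<j$ and the following sets.

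- A nonempty linked set $U\subseteq V_i$. Its nodes are the customers of the minor.
- Disjoint sets $B_1,\dots,B_q\subseteq V_{i+1}\cup\dots\cup V_j$, which are the facilities of the minor. Each of them has exactly one node in $V_j$, its *top*, and each of its nodes has a directed path to the top inside the set.

A customer $u$ is adjacent to a facility $B$ if some arc goes from $u$ into $B$, and we require every customer to have a neighbour. We define three parameters.

- $\gamma(G)$ is the largest integrality gap of a one level minor.
- $\sigma(G)$ is the largest $s$ such that some one level minor has at least as many customers as facilities, and each of its customers has at least $s$ neighbours.
- $\mu(G)$ is the largest number of directed paths from one node of $V_0$ to one other node.

**Theorem 1.1.** *There is an absolute constant $C$ such that every $k$-level graph satisfies*

$$\tfrac1{14}\log_2\sigma(G)\le\gamma(G)\le\operatorname{gap}_Q(G)\le\big(Ck^2\sigma(G)\big)^k.$$

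*A solution within the last factor of the minimum over $Q$ can be found in deterministic polynomial time.*

**Theorem 1.2.** *Every $k$-level graph satisfies*

$$\max\{\mu(G),\operatorname{gap}_Q(G)\}\le\operatorname{gap}_P(G)\le\mu(G)\big(Ck^2\sigma(G)\big)^k.$$

**Corollary 1.3.** *Fix $k$ and a class of $k$-level graphs. On this class, $\operatorname{gap}_Q$ is bounded if and only if $\gamma$ is bounded, and if and only if $\sigma$ is bounded. Also, $\operatorname{gap}_P$ is bounded if and only if both $\sigma$ and $\mu$ are bounded.*

Thus for fixed $k$, an unbounded gap of $Q$ always has a one level cause. The size of the effect separates the two level model from the deeper ones.

**Theorem 1.4.** *For $k=2$ we have $\operatorname{gap}_Q(G)=O(\gamma(G)^2)$. For fixed $k\ge3$ we have $\operatorname{gap}_Q(G)\le2^{O(\gamma(G))}$. Both bounds are best possible up to the hidden constants.*

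The polytope $Q$ is a form of the directed cut relaxation for Steiner trees. Its gap can be $\Omega(\sqrt{|T|})$ with a constant number of levels [21], and polynomial in the size of the graph [15]. Bounds independent of $|T|$ are known for series-parallel graphs [10], for one level covering problems of low shallow cell complexity [4], and for minor-free graphs in which no two Steiner nodes are adjacent [8]. The last condition excludes a second level of facilities. For planar graphs the gap is $O(\log^2|T|)$ [5]. With fixed $k$, planar instances can also be treated by the method of Baker [3], but this gives no bound on the relaxation. Domination and Steiner problems on sparse graphs were studied in [7, 14], and the metric version of our model in [13].

We know of no earlier characterization of bounded gap for $k\ge2$. For fixed $k$, ours gives a constant gap on every class of bounded expansion, and on graphs whose cycles with an odd number of sources all have few sources. It is not a density condition: if $|V_0|=1$ then $\sigma(G)=1$, however dense the other levels are. The upper bound of Theorem 1.1 also holds when customers pay transportation costs, as in the model of [1]. We do not characterize bounded gap for classes with an unbounded number of levels, and we have not optimized the constants.

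Section 2 contains notation. Section 3 proves the lower bounds of Theorem 1.1. Section 4 contains the main lemma, which Section 5 uses to prove the upper bounds. Section 6 treats the two level case and shows that the bounds are tight. Section 7 applies the results to some classes of graphs.

## 2. Preliminaries

Nodes and arcs are called *elements*. A *path* is a directed path, viewed as an alternating sequence of nodes and arcs. It starts with a node, and it may end with either a node or an arc. It is *complete* if it ends with a node of $V_k$. Its cost $c(\pi)$ is the sum of the costs of its elements, of which there are at most $2k+1$.

In a solution, each open node follows a unique complete path, its *route*. A subgraph that contains a complete path from every customer contains a solution, obtained by keeping one suitable outgoing arc at each node.

A *flow from $u$* is a nonnegative weighting $\varphi$ of the paths starting at $u$. Its *value* $|\varphi|$ is the total weight, and $\varphi(e)$ is the weight of the paths containing the element $e$. By a path of $\varphi$ we mean one of positive weight. The flow is *complete* if its paths are complete, and it *respects* a vector $z$ if $\varphi(e)\le z(e)$ for all $e$. We write $c\cdot z=\sum_ec(e)z(e)$.

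We prove the upper bound for a more general model. Each arc has a length $\ell(a)\ge0$, and each customer $u$ has a demand $d(u)\ge0$. In addition to the fixed costs, $u$ pays $d(u)$ times the length of its route. With $\ell(\varphi)=\sum_\pi\varphi(\pi)\ell(\pi)$, the *flow relaxation* is

$$\min\Big\{c\cdot z+\sum_{u\in T}d(u)\ell(\varphi_u)\ :\ \varphi_u\text{ is a complete flow of value }1\text{ from }u\text{ respecting }z\Big\}.\tag{2.1}$$

It can be solved in polynomial time using arc variables. By (1.2) and the max-flow min-cut theorem, a vector $z=(x,y)\in P$ belongs to $Q$ if and only if such flows $\varphi_u$ exist. So for $\ell=0$, the value of (2.1) is at most the minimum over $Q$.

For integers $s,K\ge1$, we say that $G$ is *$(s,K)$-sparse* if $|U|<Kq$ holds in every one level minor whose customers all have at least $s$ neighbours. By definition, $G$ is $(\sigma(G)+1,1)$-sparse.

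## 3. Lower bounds from one level minors

**Lemma 3.1.** *If $H$ is a one level minor of $G$, then $\operatorname{gap}_Q(G)\ge\operatorname{gap}(H)$.*

*Proof.* Consider an instance on $H$ with customers $U'\subseteq U$ and a fractional solution $(\bar x,\bar y)$. Choose disjoint paths from $V_0$ to $U'$, and let $T$ be the set of their first nodes. Let $F$ consist of

- the arcs of these paths;
- one arc from $u$ into $B$, for each $u\in U'$ and each neighbour $B$ of $u$;
- a spanning tree of each facility $B$, directed towards its top;
- one outgoing arc for each node of the levels $j,\dots,k-1$.

Give the arc from $u$ into $B$ the cost of $(u,B)$, and give the top of $B$ the cost of $B$. Arcs outside $F$ get a cost larger than the optimum on $H$. All other costs are zero. A solution inside $F$ yields a solution on $H$ of no larger cost, so the integer optimum has not decreased.

Now give the value $1$ to the chosen paths, and to the nodes above level $j$ with their outgoing arcs in $F$. Give the value $\bar x(u,B)$ to the arc from $u$ into $B$. Give the value $\bar y(B)$ to the nodes of $B$ and their outgoing arcs in $F$. All other values are zero. This vector belongs to $P$, and it supports a complete flow of value $1$ from each customer. So it belongs to $Q$, and it has the same cost as $(\bar x,\bar y)$. □

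**Lemma 3.2.** *If $t=\lfloor4\gamma(G)\rfloor$, then $G$ is $(2t,2\cdot4^t)$-sparse.*

*Proof.* Suppose that a minor $H$ has $q$ facilities and $n\ge2\cdot4^tq$ customers, and that each customer $u$ has a set $N(u)$ of $2t$ neighbours. Let the cost of a facility be the number of sets $N(u)$ containing it. Independently for each $u$, choose a uniformly random subset $N'(u)\subseteq N(u)$ of size $t$.

Let $Z$ be a set of facilities of cost less than $(t+1)n/2$. This cost equals $\sum_u|N(u)\cap Z|$, so more than $n/2$ customers satisfy $|N(u)\cap Z|\le t$. For each of them, $N'(u)$ avoids $Z$ with probability at least $4^{-t}$. Hence $Z$ meets all the sets $N'(u)$ with probability at most $\exp(-4^{-t}n/2)\le e^{-q}$. There are at most $2^q$ such sets $Z$, so for some choice none of them meets every $N'(u)$.

Give cost zero to the arcs from $u$ to $N'(u)$, and a prohibitive cost to the other arcs. The integer optimum is at least $(t+1)n/2$. The value $1/t$ on all facilities and all arcs of cost zero gives a fractional solution of cost $2n$. Thus $\operatorname{gap}(H)\ge(t+1)/4>\gamma(G)$, a contradiction. □

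**Lemma 3.3.** *We have $\sigma(G)\le2^{14\gamma(G)}$.*

*Proof.* Let $t$ be as above, and suppose that $\sigma=\sigma(G)>8t\,4^t$. Take a minor with $n$ customers and at most $n$ facilities, in which each customer has at least $\sigma$ neighbours. Keep each facility independently with probability $2t/\sigma$. Then keep the customers that still have at least $2t$ neighbours.

A binomial variable with integral mean is at least its mean with probability at least $1/2$. So the numbers $n'$ and $q'$ of remaining customers and facilities satisfy

$$\mathbb E[n'-2\cdot4^tq']\ge n/2-4t\,4^tn/\sigma>0.$$

Some outcome then contradicts Lemma 3.2. Therefore $\sigma\le8t\,4^t\le2^{3t+2}\le2^{14\gamma(G)}$. □

## 4. Paths through small facilities

In this section we show that in a sparse graph, a fractional solution gains little by sharing facilities of small value. Nodes whose flows use only such facilities can each pay for a whole path.

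**Lemma 4.1.** *Let $G$ be $(s,K)$-sparse, and set $L=2^{13}k^2sK$. Let $U\subseteq V_i$ be linked, let $\eta>0$, and let $z\ge0$ satisfy*

$$z(v)\le\frac{\eta}{128k^2s}\quad\text{for every node }v\text{ above level }i.\tag{4.1}$$

*For each $u\in U$, let $\varphi_u$ be a flow of value $\eta$ from $u$ that respects $z$, not necessarily complete. Let $D_u$ be the smallest cost of a path of $\varphi_u$. Then*

$$\sum_{u\in U}D_u\le(4k+2)\,L^{k-i}\,\frac{c\cdot z}{\eta}.$$

*Proof.* By scaling we may assume that $\eta=1$. We may also assume that $z(v,w)\le z(v)$ for every arc, because a path containing an arc contains its tail. We prove the following statement.

**Claim.** *If $U'\subseteq U$, and a set $E$ of elements meets every path of $\varphi_u$ for every $u\in U'$, then $|U'|\le2L^{k-i}z(E)$.*

The lemma follows from this. For $\tau>0$, the set $E_\tau=\{e:c(e)\ge\tau\}$ meets every path of cost at least $(2k+1)\tau$. Hence

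$$\sum_{u\in U}\frac{D_u}{2k+1}=\int_0^\infty\big|\{u:D_u\ge(2k+1)\tau\}\big|\,d\tau\le2L^{k-i}\int_0^\infty z(E_\tau)\,d\tau=2L^{k-i}\,c\cdot z.$$

To prove the claim, let $n=|U'|$ and suppose that $n>2L^{k-i}z(E)$. We build a minor that contradicts sparsity, in four steps.

*Step 1: the first crowded element.* A node of level $j$ and an arc entering level $j$ both have *rank* $j-i$. The *load* of an element $e$ is $\sum_{u\in U'}\varphi_u(e)$. An element of rank $r$ is *crowded* if its load exceeds $L^rz(e)$. A node $u\in U'$ and its outgoing arcs are used only by $\varphi_u$, so they are not crowded.

The elements of $E$ that are not crowded have total load at most $L^{k-i}z(E)<n/2$. So the paths containing a crowded element have total weight more than $n/2$. Classify these paths by the rank of their first crowded element, and by whether it is a node or an arc. There are at most $2k$ classes, so one of them has weight more than $n/(4k)$.

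Let $r\ge1$ be the rank of this class, and let $R$ be the set of crowded elements of this rank and kind. A path contains at most one element of $R$, hence

$$z(R)\le n/L^r.\tag{4.2}$$

Let $\psi_u$ consist of the paths of $\varphi_u$ in this class, each truncated so that its first crowded element is its last element. We have $|\psi_u|\le1$ and $\sum_u|\psi_u|>n/(4k)$. So at least $n/(8k)$ nodes $u$ satisfy $|\psi_u|\ge1/(8k)$.

*Step 2: sampling.* Set $M=32ks$ and $p=L^{1-r}$. Make the following choices independently.

- Mark each $u\in U'$ with probability $p$.
- Mark each $e\in R$ with probability $Mz(e)$. This is at most $1$ by (4.1).
- For each $u\in U'$ and $e\in R$, draw at most one path of $\psi_u$ ending with $e$. The path $\pi$ is drawn with probability $\psi_u(\pi)/z(e)$.

A path is *active* if it is drawn and its first and last elements are marked. This has probability $pM\psi_u(\pi)$. An active path is *good* if it shares no node above level $i$ with an active path that has a different last element.

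*Step 3: an active path is likely to be good.* Condition on the event that a path $\pi$ from $u$ to $e$ is active. A path $\pi'$ from $u'$ to $e'\ne e$ is then active with probability $pM\psi_{u'}(\pi')$ if $u'\ne u$, and with probability $M\psi_u(\pi')$ if $u'=u$.

Such a path does not contain $e$, since its only crowded element is $e'$. So any node $v$ above level $i$ that it shares with $\pi$ precedes $e$ on $\pi$. This node is not crowded and has rank at most $r-1$. The expected number of these active paths $\pi'$ through $v$ is therefore at most

$$pM\,L^{r-1}z(v)+Mz(v)=2Mz(v)\le\frac1{2k}.$$

There are at most $k$ choices for $v$. Thus $\pi$ is good with conditional probability at least $1/2$.

*Step 4: the minor.* Fix $u$ with $|\psi_u|\ge1/(8k)$, and condition on $u$ being marked. The number of active paths from $u$ is a sum of independent indicators, one for each $e\in R$. Its mean is $m=M|\psi_u|\ge4s$. So the number $X$ of good paths from $u$ satisfies

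$$\mathbb EX\ge m/2\ge2s,\qquad\mathbb EX^2\le m^2+m\le\tfrac54m^2.$$

The Paley–Zygmund inequality gives $\Pr[X\ge s]\ge(\mathbb EX)^2/(4\,\mathbb EX^2)\ge1/20$.

Let $U^*$ be the set of nodes from which at least $s$ good paths start. Then $\mathbb E|U^*|\ge pn/(160k)$. By (4.2), the expected number of marked elements of $R$ is at most $Mn/L^r=pn/(256kK)$. So in some outcome, $|U^*|$ exceeds $K$ times the number of marked elements of $R$.

Fix this outcome. For each $e$ that ends a good path, let $B_e$ be the set of nodes above level $i$ on the good paths ending with $e$. These sets are disjoint. The top of $B_e$ is $e$ if $e$ is a node, and the tail of $e$ if $e$ is an arc. All the tops lie in one level above $i$, and every node of $B_e$ reaches its top inside $B_e$.

The good paths from one node have distinct last elements, so each node of $U^*$ is adjacent to at least $s$ of these sets. Since $U^*$ is linked, this contradicts $(s,K)$-sparsity. □

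## 5. On the gaps of $Q$ and $P$

### 5.1. The relaxation with cut inequalities

Together with Section 3, the next result proves Theorem 1.1, with $C=2^{19}$.

**Theorem 5.1.** *Given a feasible solution $(z,(\varphi_u)_{u\in T})$ of (2.1), one can find in deterministic polynomial time a solution of fixed cost at most $(2^{19}k^2\sigma(G))^k\,c\cdot z$, in which the route of each customer $u$ has length at most $2^k\ell(\varphi_u)$.*

*Proof.* Set $s=\sigma(G)+1$, $K=1$ and $L=2^{13}k^2s$. For $v\in V_j$, let $\rho(v)$ be the smallest average length $\ell(\varphi)/|\varphi|$ of a complete flow of value $L^{-j}$ from $v$ that respects $z$. Set $\rho(v)=\infty$ if there is no such flow. For a customer we have $\rho(u)\le\ell(\varphi_u)$.

*Choosing paths.* Let $u\in V_i$ satisfy $\rho(u)<\infty$, and take a flow attaining $\rho(u)$. As in the filtering method of [16], keep its paths of length at most $2\rho(u)$. They carry at least half of the value, and we scale them down to value $L^{-i}/2$.

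On each of these paths, find the first node $v\ne u$ such that the length of the rest of the path, starting at $v$, is at least $\rho(v)$. If there is one, truncate the path so that it ends with the arc entering $v$. Call the resulting flow $\hat\varphi_u$, and let $\pi_u$ be a path of $\hat\varphi_u$ of smallest fixed cost.

For $v\in V_j$ with $j>i$ we have

$$\hat\varphi_u(v)<L^{-j}.\tag{5.1}$$

Indeed, consider the paths that still contain $v$ after truncation. Their original continuations from $v$ form a complete flow that respects $z$, and all of them are shorter than $\rho(v)$. A value of $L^{-j}$ or more would contradict the definition of $\rho(v)$.

By (5.1), we may lower $z(v)$ to $\min\{z(v),L^{-i-1}\}$ at all nodes above level $i$, and the flows $\hat\varphi_u$ with $u\in V_i$ still respect it. Then (4.1) holds with $\eta=L^{-i}/2$. So for every linked set $U\subseteq V_i$ on which $\rho$ is finite, Lemma 4.1 gives

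$$\sum_{u\in U}c(\pi_u)\le(8k+4)L^k\,c\cdot z.\tag{5.2}$$

The *estimate* of a complete path $\pi$ is $\ell(\pi)$. If $\pi$ ends with an arc entering $w\in V_j$, its estimate is $\ell(\pi)+2^{k-j}\rho(w)$. When $\pi_u$ is of this second kind, the truncation rule gives $\ell(\pi_u)+\rho(w)\le2\rho(u)$. Hence in both cases

$$\text{the estimate of }\pi_u\text{ is at most }2^{k-i}\rho(u).\tag{5.3}$$

*Building the solution.* We open sets $S_j\subseteq V_j$ for $j=0,\dots,k$, and record subsets $U_j\subseteq S_j$. Each open node holds a *plan*, which starts at that node and is a final segment of some $\pi_u$. Initially $S_0=U_0=T$, and each customer $u$ holds $\pi_u$.

For $j<k$, assign each $v\in S_j$ along the first arc $(v,w)$ of its plan, and put $w$ in $S_{j+1}$. Then $v$ makes an offer to $w$.

- If the plan continues after $(v,w)$, the offer is the remaining part of the plan.
- Otherwise $\rho(w)<\infty$. We put $w$ in $U_{j+1}$, and the offer is $\pi_w$.

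Each $w\in S_{j+1}$ takes as its plan an offer of smallest estimate.

By (5.3), $\ell(v,w)$ plus the estimate of the offer of $v$ is at most the estimate of the plan of $v$. Induction from level $k$ downwards shows that the length of each route is at most the estimate of the corresponding plan. For a customer $u$ this is at most $2^k\rho(u)$.

Every node of $S_j$ lies on the route of a customer, and two routes that meet stay together. So $S_j$ is linked, and so is $U_j$. Every element of the solution belongs to some $\pi_u$ with $u\in U_0\cup\dots\cup U_k$. By (5.2), the fixed cost is at most

$$(k+1)(8k+4)L^k\,c\cdot z\le32^kL^k\,c\cdot z\le\big(2^{19}k^2\sigma(G)\big)^k\,c\cdot z.$$

The construction needs one minimum cost flow and one path decomposition for each node. It does not need to know $\sigma(G)$: we run it for $s=2,\dots,|V|+1$ and keep the solution of smallest fixed cost. The length bound holds for every $s$. □

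### 5.2. The relaxation without cut inequalities

*Proof of Theorem 1.2.* Write $\mu=\mu(G)$. Since $Q\subseteq P$, we have $\operatorname{gap}_P(G)\ge\operatorname{gap}_Q(G)$.

Choose $u\in V_0$ and a node $b\ne u$ joined by $\mu$ directed paths, and set $T=\{u\}$. Let $n(v)$ be the number of directed paths from $v$ to $b$. On the nodes and arcs of the paths from $u$ to $b$, set $y(v)=n(v)/\mu$ and $x(v,w)=n(w)/\mu$. Continue from $b$ along one complete path with value $1/\mu$, and set all other values to zero. This vector belongs to $P$.

Give cost $1$ to $b$ and to every arc of value zero, and cost zero to everything else. The vector costs $1/\mu$, while every solution costs at least $1$. So $\operatorname{gap}_P(G)\ge\mu$.

For the upper bound, let $z=(x,y)\in P$. From each customer start a random walk that leaves a node $v$ by the arc $(v,w)$ with probability $x(v,w)/y(v)$. This defines a complete flow of value $1$. By (1.3), the walk begins with the nodes $v_0,\dots,v_j$ with probability

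$$x(v_{j-1},v_j)\prod_{h=1}^{j-1}\frac{x(v_{h-1},v_h)}{y(v_h)}\le x(v_{j-1},v_j)\le y(v_j).$$

At most $\mu$ paths lead from the customer to any element, so the flow respects $\mu z$. Now apply Theorem 5.1. □

## 6. On the two level case and the tightness of the bounds

### 6.1. Two levels

**Theorem 6.1.** *If $k=2$, then $\operatorname{gap}_Q(G)=O(\gamma(G)^2)$.*

*Proof.* Write $\gamma=\gamma(G)$. By Lemma 3.2, $G$ is $(s,K)$-sparse with $s=O(\gamma)$ and $K=2^{O(\gamma)}$. Let $(x,y)\in Q$ have cost $\Lambda$, and take the corresponding flows $\varphi_u$. Put $\bar c(u)=\sum_vc(u,v)x(u,v)$ and $\theta=1/(1536s)$. A facility $v$ is *large* if $y(v)\ge\theta$.

A complete path with nodes $u,v,w$ has type 1 if $v$ is large, type 2 if only $w$ is large, and type 3 otherwise. We give each customer a type on which it sends at least $1/3$, and we serve the three types separately.

*Type 1.* Assign each customer $u$ by its cheapest arc to a large node, at cost at most $3\bar c(u)$. The nodes used form a linked set $U\subseteq V_1$, and opening them costs at most $\Lambda/\theta$. Consider the minor with customers $U$ and facilities $\{w\}$, $w\in V_2$. The values $x(v,w)/y(v)$ and $\min\{1,y(w)/\theta\}$ form a fractional solution on it of cost at most $\Lambda/\theta$. So $U$ can be served at cost at most $\gamma\Lambda/\theta$.

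*Type 2.* Open all large nodes of $V_2$, at cost at most $\Lambda/\theta$. Consider the minor formed by the customers of this type and the nodes $v\in V_1$ with a large out-neighbour. Give $v$ the cost $c(v)+\min\{c(v,w):w\text{ large}\}$, and the value

$$\min\Big\{1,\ 3\sum_{w\text{ large}}x(v,w)\Big\}.$$

Assign each customer in proportion to its flow of type 2. This fractional solution costs at most $3\Lambda$, so there is an integral one of cost at most $3\gamma\Lambda$.

*Type 3.* Scale the flow of type 3 of each customer down to value $1/3$. Apply Lemma 4.1, with the values of the facilities capped at $\theta$. We obtain complete paths from these customers whose costs add up to at most $30L^2\Lambda$, where $L=2^{15}sK=2^{O(\gamma)}$. We keep these paths in reserve.

Next we sample as in [9]. In one round, each $w\in V_2$ is opened independently with probability $y(w)$. If it is opened, each arc $(v,w)$ is bought independently with probability $x(v,w)/y(w)$, together with its tail. By (1.2), the expected cost of a round is at most $\Lambda$.

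Fix a customer $u$, and call $v$ *near* if $c(u,v)\le6\bar c(u)$. Let $f(w)$ be the weight of the paths of $\varphi_u$ of type 3 that reach $w$ through a near node. Then $\sum_wf(w)\ge1/6$, and $f(w)$ is at most both $y(w)$ and $\sum_{v\text{ near}}x(v,w)$. If $f(w)>0$, a round connects a near node to $w$ with probability at least

$$y(w)\big(1-e^{-f(w)/y(w)}\big)\ge(1-1/e)f(w).$$

These events are independent for different $w$. So the round opens no near node with probability at most $e^{-1/10}$.

Perform $\lceil10\ln(30L^2)\rceil=O(\gamma)$ rounds. Assign each customer to an open near node if there is one, and otherwise buy its reserve path. The reserve paths cost at most $\Lambda$ in expectation, so this type costs $O(\gamma)\Lambda$.

The total cost is $O(\gamma/\theta)\Lambda=O(\gamma^2)\Lambda$. □

### 6.2. Examples

First, join $n$ customers to all of $n$ nodes of level one, and give each of these nodes a private path to level $k$. Then $\sigma=n$. The gap is at most $1+\ln n$, by the greedy bound for one level problems with $n$ customers [12]. So the lower bound of Theorem 1.1 has the right order. The same is true of the upper bound.

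**Theorem 6.2.** *Fix $k\ge1$ and $s\ge2$. There are $k$-level graphs with $\sigma\le s$ and $\gamma\le s$ for which $\operatorname{gap}_Q$ is at least $s^k-\varepsilon$, for any $\varepsilon>0$. If $s^k\ge3$, it is NP-hard to approximate the problem within $s^k-1-\varepsilon$ on graphs with $\sigma\le s$ and $\gamma\le s$.*

*Proof.* Take an $s^k$-uniform hypergraph, and let $V_k$ be its vertex set. For each hyperedge create a customer with a private $s$-ary tree of depth $k$, whose leaves are the vertices of the hyperedge. Only the nodes of $V_k$ have a cost, equal to $1$. The problem is then minimum vertex cover, and the hardness statement is the theorem of [6].

In every one level minor each customer has at most $s$ neighbours. Hence $\sigma\le s$, and rounding up one assignment of value at least $1/s$ for each customer shows that $\gamma\le s$.

Giving the value $s^{-j}$ to the nodes of level $j$ and to the arcs entering them defines a point of $Q$. For the complete hypergraph on $N$ vertices it costs $N/s^k$, while the optimum is $N-s^k+1$. □

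*Proof of Theorem 1.4.* The case $k=2$ follows from Theorems 6.1 and 6.2. For $k\ge3$, the upper bound follows from Theorem 1.1.

For the lower bound we use the example of Zosin and Khuller [21]. Take $m=r^2$ customers, with $r\ge2$. The levels $V_1$ and $V_2$ are two copies of the family of $(r+1)$-sets of customers, and $V_3$ is the family of $r$-sets. A customer is joined to the sets containing it, a node of $V_1$ to its copy, and a node of $V_2$ to its subsets. Nodes of $V_1$ cost $1/r$, nodes of $V_3$ cost $1$, and all other costs are zero. If $k>3$, add a private path above each node of $V_3$.

Let $N=\binom{m-1}{r}$. Give the value $1/N$ to every arc and every node of $V_k$, and define the other values by (1.2). A customer $u$ can send $1/N$ through each $(r+1)$-set $S\ni u$ to the node $S\setminus\{u\}$. So this is a point of $Q$, and its cost is

$$\frac{m}{r(r+1)}+\frac m{m-r}<3.$$

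A solution that opens $a$ nodes of $V_3$ and $b$ nodes of $V_1$ serves at most $ar+b$ customers. So its cost $a+b/r$ is at least $r$, and $\operatorname{gap}_Q\ge\sqrt m/3$. A one level minor has at most $m$ customers, so $\gamma\le1+\ln m$ by [12]. □

## 7. Some classes of graphs

Here minors and cycles refer to the underlying undirected graph. A *source* of a cycle is a node that is the tail of both of its arcs on the cycle. Following [2], a cycle is *d-odd* if it has an odd number of sources. We write $\nabla_r(G)$ for the largest ratio of edges to nodes in a minor whose branch sets have radius at most $r$. A class has *bounded expansion* if $\nabla_r$ is bounded on it for every $r$, see [17].

**Corollary 7.1.** *For fixed $k$, $\operatorname{gap}_Q$ is bounded on every class of bounded expansion, and on each class in (ii)–(iv) with $h$, $\lambda$ or $\nu$ fixed. More precisely:*

*(i) Every $k$-level graph has $\sigma(G)\le2\nabla_{k-1}(G)$.*

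*(ii) If $G$ is planar, then $\sigma(G)\le3$. If $G$ has no $K_h$ minor, then $\sigma(G)=O(h\sqrt{\log h})$.*

*(iii) If every d-odd cycle has at most $\lambda\ge1$ sources, then $\sigma(G)\le4\lambda+3$.*

*(iv) If $G$ does not have $\nu$ node-disjoint d-odd cycles, then $\sigma(G)<18\nu$.*

*Proof.* A one level minor $H$ attaining $\sigma(G)$ is a bipartite graph of average degree at least $\sigma(G)$. It is a minor of $G$ with branch sets of radius at most $k-1$. This gives (i), and (ii) follows from Euler's formula and [19].

A cycle of $H$ of length $2t$ lifts to a cycle of $G$ with $t$ sources. To see this, at each facility of the cycle follow directed paths from the two entry nodes towards the top, until they meet. Disjoint cycles lift to disjoint cycles.

For $r\ge2$, a bipartite graph of average degree at least $4r$ has cycles of $r$ consecutive even lengths [20]. With $r=\lambda+1$, one of them lifts to a d-odd cycle with more than $\lambda$ sources. This proves (iii).

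If $\sigma(G)\ge18\nu$, then $H$ has a subgraph of minimum degree at least $9\nu$. By [18], a graph of minimum degree at least $a+b+1$ can be partitioned into two subgraphs of minimum degrees at least $a$ and $b$. So $H$ has $\nu$ disjoint subgraphs of minimum degree at least $8$. Each of them yields a d-odd cycle, by the case $r=2$ above. □

When a minor is excluded, the dependence on $k$ can be made polynomial. Given a linear order of the nodes, $w$ is *weakly reachable* from $v$ if $w$ is the smallest node of some undirected path with at most $k$ edges joining $v$ and $w$. The weak colouring number $\operatorname{wcol}_k(G)$ is the least $W$ such that, for some order, at most $W$ nodes are weakly reachable from each node, including the node itself. Dvořák [7] used this number for domination. The proof below buys or discards separating nodes, in the spirit of [5].

**Theorem 7.2.** *Every $k$-level graph satisfies $\operatorname{gap}_Q(G)\le\operatorname{wcol}_k(G)^2$. In particular, the gap is $O(k^6)$ for planar graphs, and $O_h(k^{2h-2})$ for graphs with no $K_h$ minor.*

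*Proof.* Fix an order attaining $W=\operatorname{wcol}_k(G)$, and let $z\in Q$. We examine the nodes in increasing order. A *$v$-path* is a path that starts at $v$, has $v$ as its smallest node, and either is complete or ends with an arc entering a previously selected node. We *select* $v$ if the $v$-paths carry a flow of value $1/W$ that respects $z$. In that case we buy a cheapest $v$-path.

If $w$ lies on a $v$-path, then $v$ is weakly reachable from $w$. So each element is used by the flows of at most $W$ selected nodes, and the total cost is at most $W^2\,c\cdot z$. Following the bought paths from a selected node leads to $V_k$. It remains to show that every customer $u$ is selected.

Take a path of $\varphi_u$. As long as its smallest node is selected and differs from $u$, truncate the path so that it ends with the arc entering that node. Charge the path to the node $v$ that is smallest when this stops. Then $v$ is weakly reachable from $u$, and the segment starting at $v$ is a $v$-path. Moreover, $v=u$ or $v$ is not selected.

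If $u$ were not selected, at most $W$ nodes would be charged, each with weight less than $1/W$. This contradicts $|\varphi_u|=1$.

The last assertions follow from the bounds $O(k^3)$ and $O_h(k^{h-1})$ on $\operatorname{wcol}_k$ proved in [11]. □
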